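\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\like}{\textsc{Like}}
\newcommand{\blike}{\textsc{Balanced Like}}
\newcommand{\slike}{\textsc{Subset Like}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Shared Envy-Freeness up to $c$ Items \\ in Online and Offline Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shared Envy-Freeness up to $c$ Items}
\institute{}
\maketitle

\begin{abstract}
Shared envy-freeness, introduced by Aleksandrov and Walsh, asks that no agent envies another over the items that both of them like. With indivisible items, it can be guaranteed only in expectation. We determine how many items must be set aside to guarantee it ex post, for $n$ agents and mechanisms that give each item to an agent who likes it. Online, the answer is exactly $2^{n-3}$ with 0/1 utilities ($n\geq 3$), and exactly $2^{n-2}$ when the agents who like an item agree on its value. One strategy-proof mechanism attains both bounds. Offline, the answer is $\Theta(\sqrt n)$, with 0/1 as well as with general additive utilities. Finally, with utilities in $[0,1]$, a strategy-proof online mechanism has shared envy $O(\sqrt{n\log(n/\delta)})$ with probability at least $1-\delta$ on each fixed instance, whatever the number of items.
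\end{abstract}

\section{Introduction}

Agents who share resources often have use for only some of them. A food bank may serve one charity that takes fresh and tinned food, and another that takes tinned and frozen food. The two compete only for the tins, and each may expect a fair part of these. Reviewers with overlapping expertise are in a similar position. Aleksandrov and Walsh \cite{aw} capture this with \emph{shared envy-freeness} (SEF), under which two agents compare bundles only over the items that both like. They prove that a non-wasteful online mechanism is SEF ex ante iff it gives the same probabilities as the \like\ mechanism, which draws the recipient of each item uniformly from the agents who like it.

Ex post, neither envy-freeness nor SEF can be guaranteed. For ordinary envy and 0/1 utilities the loss is small, as the online \blike\ mechanism never lets envy exceed one item \cite{aagw}. We ask the corresponding question for shared envy. \emph{What is the least $c$ for which a mechanism can always be shared envy-free up to $c$ items (SEF-$c$)?} As in \cite{aw}, we consider only non-wasteful mechanisms.

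Online, the answer is exponential in the number $n$ of agents, and we find it exactly. With 0/1 utilities and $n\geq 3$, it is $2^{n-3}$ (Theorem~\ref{thm:binary}). With \emph{common values}, where the agents who like an item agree on its value, it is $2^{n-2}$. With common values we also find the exact answer under every restriction on which sets of agents may like an item (Theorem~\ref{thm:common}). A simple mechanism is optimal in all these cases. It keeps a separate account for each set of agents, and never offsets one account against another. It is strategy-proof and SEF ex ante, so these properties cost nothing ex post. With 0/1 utilities and $1\leq c<2^{n-3}$, we also determine up to logarithmic factors how many items are needed to defeat SEF-$c$: about $c^2$ (Theorem~\ref{thm:items}).

The exponential bound comes from demanding certainty without knowing the future. Offline, the least $c$ is $\Theta(\sqrt n)$. The lower bound uses 0/1 utilities (Theorem~\ref{thm:offlow}), and the upper bound holds for all additive utilities with a strategy-proof mechanism (Theorem~\ref{thm:offup}). Online, with utilities in $[0,1]$, shared envy $O(\sqrt{n\log n})$ is possible with high probability on each fixed instance (Theorem~\ref{thm:whp}).

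\section{Related Work}

Besides \cite{aw}, the closest work is by Biburger, Megow and Shahkarami \cite{bms}, who study items with common values and sets of eligible agents. Their \emph{strong EF1} corresponds to SEF-1 in this domain. They show that it can be unattainable offline, and that no deterministic online algorithm guarantees any approximation of it. These results rule out $c=1$. We determine the optimal $c$ in their model, exactly online and up to a constant factor offline. We know of no earlier lower bound on $c$ for this model that grows with $n$. With general utilities in $[0,1]$, Benad\`e et al.\ \cite{benade} show that an adaptive adversary can make even ordinary envy unbounded, so no finite $c$ is possible online.

With 0/1 utilities, our problem is a pairwise version of the carpool problem of Fagin and Williams \cite{fw}. There, each agent is compared with their own fair share, and the optimal deterministic bound is $\Theta(n)$ \cite{ajtai}. Keeping a separate rotation for each set of participants is an old idea from that literature \cite{fw,ajtai}. Our contribution is that it is exactly optimal for shared envy, once the rotations are suitably oriented.

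Several of our tools come from discrepancy theory. Our online lower bounds reduce the problem to a planar balancing game \cite{spencer}, which we analyse with the supporting-line argument of B\'ar\'any \cite{barany} (see also \cite{bl}). Our offline lower bound repeats the columns of a Hadamard matrix, an idea used for multicolor discrepancy by Manurangsi and Meka \cite{mm}. Our last two theorems combine bit-by-bit rounding \cite{lsv} with the recently proved Koml\'os conjecture (see \cite{kl,hollom}) and with the online algorithm of Kulkarni, Reis and Rothvoss \cite{krr}. We pass from discrepancy to removed items by treating the most valuable items separately, as Manurangsi and Suksompong do \cite{ms}.

\section{Fair Division and Shared Envy}

An \emph{instance} has agents $N=\{1,\ldots,n\}$ with $n\geq 2$, items $o_1,\ldots,o_m$, and utilities $u_{ij}\geq 0$. Utilities are additive, so $u_i(B)=\sum_{o_j\in B}u_{ij}$. Agent $i$ \emph{likes} $o_j$ if $u_{ij}>0$, and $L_i$ is the set of items that $i$ likes. The \emph{type} of $o_j$ is the set $S_j$ of agents who like it, and is non-empty. An instance has \emph{common values} if each $o_j$ has a value $w_j>0$ with $u_{ij}=w_j$ for all $i\in S_j$. With \emph{0/1 utilities}, all these values are $1$.

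A mechanism receives bids and returns a possibly random allocation $\pi=(\pi_1,\ldots,\pi_n)$. All our mechanisms and allocations are \emph{non-wasteful}: each item goes to an agent who bids positively for it, and is discarded only if there is none. Fairness is assessed under sincere bids. An \emph{offline} mechanism sees the whole instance. An \emph{online} mechanism allocates $o_j$ irrevocably in round $j$, knowing neither the later items nor $m$. A \emph{run} is an instance together with an allocation that the mechanism returns on it with positive probability. Every run of an online mechanism can be extended to a longer run, whatever the next item is.

\begin{definition} (SEF-$c$)
The \emph{shared envy} of $i$ for $k$ in $\pi$ is $u_i(\pi_k)-u_i(\pi_i\cap L_k)$. For an integer $c\geq 0$, the allocation is \emph{SEF-$c$} if, for all $i\neq k$, there is $R\subseteq\pi_k$ with $|R|\leq c$ and $u_i(\pi_i\cap L_k)\geq u_i(\pi_k\setminus R)$. A mechanism is \emph{SEF-$c$} on a class of instances if the allocation in each of its runs on that class is SEF-$c$.
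\end{definition}

As $\pi_k\subseteq L_k$, only the items in $L_i\cap L_k$ matter on either side. SEF-$0$ is the SEF ex post of \cite{aw}. A mechanism is \emph{SEF ex ante} if every shared envy has expectation at most zero. With common values, we define the \emph{lead} of $i$ over $k$ as
\[
D_{ik}=\sum_{o_j\in\pi_i\cap L_k}w_j-\sum_{o_j\in\pi_k\cap L_i}w_j=-D_{ki}.
\]
This is the shared envy of $k$ for $i$. If all values are at most $1$, then SEF-$c$ implies $|D_{ik}|\leq c$ for all $i,k$. With 0/1 utilities, the converse holds too.

A mechanism is \emph{strategy-proof} if no agent can raise their expected utility by misreporting, even with knowledge of the whole instance. It is \emph{ex ante equivalent to} \like\ if, for all bids, the positive bidders for each item receive it with equal probabilities. Such a mechanism is SEF ex ante and strategy-proof \cite{aw}. This holds offline as well: an agent's probability for an item is zero with a zero bid, and otherwise depends only on the number of other positive bids for that item.

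\section{The Subset Like Mechanism}

The \blike\ mechanism draws the recipient of an item from those positive bidders who hold the fewest items. Our mechanism instead balances within each type. To define it for arbitrary bids, we take the type of an item to be its set of positive bidders, and its value to be the largest bid.

\begin{itemize}
\item \slike: before round one, draw a uniformly random order $\sigma$ of $N$. Give each item of type $S$ to the agent in $S$ whose items of type $S$ have the least total value so far. Break ties by $\sigma$ if $|S|$ is odd, and by the reverse of $\sigma$ if $|S|$ is even.
\end{itemize}

\begin{example}
With 0/1 utilities, let $t$ items of type $\{1\}$ be followed by $t$ items of type $\{1,2\}$. \blike\ gives all the later items to agent 2. There is no envy, but the shared envy of agent 1 is $t$. \like\ also returns this allocation with positive probability. \slike\ alternates the later items, so its shared envy is at most $1$.\qed
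\end{example}

\begin{proposition}\label{pro:like}
\slike\ is ex ante equivalent to \like. Hence, it is strategy-proof and SEF ex ante.
\end{proposition}

\begin{proof}
Fix the bids and an item of type $S$. The position of its recipient in the tie-breaking order of $S$ is determined by the values of the earlier items of type $S$, and does not depend on $\sigma$. The agent in any given position is uniformly distributed over $S$.\qed
\end{proof}

With common values, every non-wasteful allocation maximizes the sum of utilities. In this domain, \slike\ is thus also Pareto efficient ex ante and ex post.

\section{Optimal Online Guarantees}

Let $\F$ be a family of types, and let $d_\F(i,k)$ be the number of types in $\F$ that contain both $i$ and $k$. Under \slike, each of these types makes its own contribution to the range of $D_{ik}$. One might hope to make the contributions cancel. We show that this is impossible for even one pair of agents, unless some lead is allowed to grow without bound.

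\begin{lemma}\label{lem:width}
Let $W=\{1\}$ or $W=(0,1]$. Consider the runs of an online mechanism on instances with types in $\F$ and common values in $W$. Suppose that all leads are bounded by a constant over these runs. Then, for all $i\neq k$,
\[
\sup D_{ik}-\inf D_{ik}\ \geq\
\begin{cases}
d_\F(i,k)&\text{if } W=\{1\},\\
2\,d_\F(i,k)&\text{if } W=(0,1],
\end{cases}
\]
where the supremum and infimum are over these runs.
\end{lemma}

\begin{proof}
Rename the agents so that $(i,k)=(1,2)$. Give each type $S\supseteq\{1,2\}$ the label $\lambda(S)=\sum_{h\in S,\,h\geq 3}2^{h-3}$. These labels are distinct. To each run, associate the point $(x,y)$ with
\[
x=D_{12},\qquad y=\sum_{h\geq 3}2^{h-3}\,(D_{1h}-D_{2h}).
\]
An item of type $S\supseteq\{1,2\}$ and value $w$ moves this point by
\begin{equation}\label{eq:move}
\begin{cases}
+w\cdot(1,\lambda(S))&\text{if agent 1 receives it,}\\
-w\cdot(1,\lambda(S))&\text{if agent 2 receives it,}\\
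(0,0)&\text{if an agent $h\geq 3$ receives it.}
\end{cases}
\end{equation}
In the last case, this is because $D_{1h}$ and $D_{2h}$ both fall by $w$.

Extend any run by presenting copies of such an item, with $S\in\F$ and $w\in W$. Each copy that goes to an agent other than 1 and 2 raises $\sum_{h\geq 3}D_{h1}$ by $w$. As the leads are bounded, some copy goes to agent 1 or 2. Let $T$ be the closure of the set of points of all runs. Then $T$ is non-empty and compact. For all $z\in T$, $w\in W$ and $S\in\F$ with $S\supseteq\{1,2\}$, we have
\begin{equation}\label{eq:closed}
z+w\cdot(1,\lambda(S))\in T\quad\text{or}\quad z-w\cdot(1,\lambda(S))\in T.
\end{equation}
We have just shown this for the points of runs. It passes to limits, as one of the two signs occurs along a subsequence.

For each such $S$, let $T_S$ be the set of points of $T$ that maximize $y-\lambda(S)x$, and let $I_S$ be the compact set of their $x$-coordinates. The moves in (\ref{eq:closed}) preserve $y-\lambda(S)x$. Hence, for all $x\in I_S$ and $w\in W$, one of $x+w$ and $x-w$ lies in $I_S$. Let $b=\max I_S$. If $W=\{1\}$, then $b-1\in I_S$, so $I_S$ has diameter at least $1$. If $W=(0,1]$, take $\varepsilon\in(0,1)$. The value $1-\varepsilon$ gives $b-1+\varepsilon\in I_S$. From this point, the value $1$ gives $b-2+\varepsilon\in I_S$, because $b+\varepsilon\notin I_S$. So $I_S$ has diameter at least $2$.

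Finally, let $\lambda(S)<\lambda(S')$, $(x,y)\in T_S$ and $(x',y')\in T_{S'}$. Adding the inequalities $y-\lambda(S)x\geq y'-\lambda(S)x'$ and $y'-\lambda(S')x'\geq y-\lambda(S')x$ gives $x\geq x'$. The $d_\F(1,2)$ intervals $[\min I_S,\max I_S]$ therefore have disjoint interiors. They all lie in $[\inf D_{12},\sup D_{12}]$, and the result follows.\qed
\end{proof}

\begin{theorem}\label{thm:binary}
With 0/1 utilities and $n\geq 3$ agents, a non-wasteful online mechanism that is SEF-$c$ exists iff $c\geq 2^{n-3}$. The \slike\ mechanism attains this bound.
\end{theorem}

\begin{proof}
We start with the lower bound. An SEF-$c$ mechanism keeps all leads in $[-c,c]$. There are $2^{n-2}$ types that contain agents 1 and 2. By Lemma~\ref{lem:width}, $2c\geq 2^{n-2}$.

For the upper bound, fix $\sigma$ and $i\neq k$. \slike\ hands out the items of type $S$ cyclically, in the tie-breaking order of $S$. A type $S\supseteq\{i,k\}$ thus contributes $0$ or $1$ to $D_{ik}$ if $i$ precedes $k$ in this order, and $0$ or $-1$ otherwise. Other types contribute nothing. As $n\geq 3$, exactly half of the types containing $i$ and $k$ have odd size. So $i$ precedes $k$ in exactly $2^{n-3}$ of them, and $D_{ik}\leq 2^{n-3}$.\qed
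\end{proof}

With 0/1 utilities, SEF-1 is thus possible online for three agents but not for four. With common values the bound doubles, and we obtain it for every family of types.

\begin{theorem}\label{thm:common}
With common values and types from a given family $\F$, a non-wasteful online mechanism that is SEF-$c$ exists iff $c\geq\max_{i\neq k}d_\F(i,k)$. The \slike\ mechanism attains this bound without knowing $\F$. If all types are allowed, the bound is $2^{n-2}$.
\end{theorem}

\begin{proof}
An SEF-$c$ mechanism keeps all leads in $[-c,c]$ when the values are in $(0,1]$. By Lemma~\ref{lem:width}, $2c\geq 2d_\F(i,k)$ for all $i\neq k$.

Now run \slike\ and fix $i\neq k$. For each type $S\supseteq\{i,k\}$, put in $R$ the last item of type $S$ that $k$ received, if there is one. Just before receiving it, $k$ held no more value of type $S$ than $i$ did. Summing over these types gives $u_i(\pi_k\setminus R)\leq u_i(\pi_i\cap L_k)$, and $|R|\leq d_\F(i,k)$.\qed
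\end{proof}

For example, with common values, SEF-1 is possible online iff any two types in $\F$ share at most one agent. If the only restriction is that at most three agents like each item, the optimal $c$ is already $n-1$.

\section{The Number of Items}

Lemma~\ref{lem:width} does not say how long a mechanism can hold out. We next give an explicit adversary for 0/1 utilities. It writes the current lead of agent 1 over agent 2 in binary, and uses the digits to decide who likes the next item.

\begin{theorem}\label{thm:items}
Consider 0/1 utilities and an integer $c$ with $1\leq c<2^{n-3}$. Every non-wasteful online mechanism has a run with at most $20c^2(3+\log_2 c)$ items that is not SEF-$c$. On the other hand, some deterministic such mechanism is SEF-$c$ on all instances with at most $c^2/(4\ln n)$ items.
\end{theorem}

\begin{proof}
Let $s$ be the least integer with $2^s\geq 2c+1$. Then $s\leq n-2$ and $2^s\leq 4c$. We use $x$, $y$ and $\lambda$ from the proof of Lemma~\ref{lem:width}. While the allocation is SEF-$c$, we have $0\leq x+c\leq 2c<2^s$. We then present an item of the unique type $S$ with
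\[
\{1,2\}\subseteq S\subseteq\{1,\ldots,s+2\}\quad\text{and}\quad\lambda(S)=x+c.
\]
Consider $\Phi=(x+c)^2-2y$. If agent 1 or 2 receives the item then, by (\ref{eq:move}), $\Phi$ changes by
\[
(x+c\pm 1)^2-(x+c)^2\mp 2(x+c)=1.
\]
Otherwise, $\Phi$ is unchanged. Initially, $\Phi=c^2$.

Suppose that the allocation is still SEF-$c$. The agents after $s+2$ like nothing, so $|y|\leq 2c\cdot 2^s\leq 8c^2$ and
\begin{equation}\label{eq:phi}
-16c^2\leq\Phi\leq 20c^2.
\end{equation}
Hence, agents 1 and 2 hold at most $19c^2$ items together. Agent 1 likes every item, so each agent $h\in\{3,\ldots,s+2\}$ holds at most $|\pi_1|+D_{h1}\leq 20c^2$ items. The number of items so far is therefore less than $20c^2(s+1)$. SEF-$c$ must thus fail by round $20c^2(s+1)\leq 20c^2(3+\log_2c)$.

The second claim follows from the usual exponential potential \cite{spencer}. Let $\eta=(4\ln n)/c$, and give each item to an agent of its type so as to minimize $\Psi=\sum_{i\neq k}e^{\eta D_{ik}}$. A uniformly random recipient changes each lead by a symmetric random variable in $\{-1,0,1\}$. The best recipient thus multiplies $\Psi$ by at most $\cosh\eta\leq e^{\eta^2/2}$. After $m\leq c^2/(4\ln n)$ items, we get $D_{ik}\leq(2\ln n)/\eta+m\eta/2\leq c$.\qed
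\end{proof}

Random arrivals eventually imitate this adversary.

\begin{corollary}\label{cor:iid}
Let $n\geq 4$, and let infinitely many items with 0/1 utilities arrive. Suppose that their types are drawn independently from one distribution that gives each type positive probability. Under every non-wasteful online mechanism, with probability one, some shared envy is at least $2^{n-3}$ in infinitely many rounds.
\end{corollary}

\begin{proof}
Let $c=2^{n-3}-1$. Then $s=n-2$ above, so (\ref{eq:phi}) holds for every SEF-$c$ allocation. Consider consecutive rounds in which the types follow the adversary's rule, and the allocation starts and remains SEF-$c$. By (\ref{eq:phi}), agents 1 and 2 receive at most $36c^2$ items in these rounds. Each other agent $h$ receives at most $36c^2+2c$, as $D_{h1}$ stays in $[-c,c]$. So there are fewer than $M=38nc^2$ such rounds. Let $p>0$ be the least probability of a type. Given any history, SEF-$c$ fails now or within $M$ rounds with probability at least $p^M$. Hence, it fails infinitely often with probability one.\qed
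\end{proof}

\section{Optimal Offline Guarantees}

We turn to mechanisms that know all the items. Some shared envy is unavoidable even then.

\begin{theorem}\label{thm:offlow}
For each $n\geq 4$, there is an instance with 0/1 utilities and at most $n^2/8$ items in which every non-wasteful allocation has some shared envy greater than $\sqrt n/12$.
\end{theorem}

\begin{proof}
We prove the bound $\sqrt n/8$ when $n=2^d$. For other $n$, we use the largest power of two below $n$ and let the remaining agents like nothing. This loses a factor of less than $\sqrt 2$.

Identify $N$ with $\mathbb{F}_2^d$. For $a\in\mathbb{F}_2^d$, define $\chi_a\in\mathbb{R}^N$ by $\chi_a(i)=(-1)^{a\cdot i}$. These $n$ vectors are orthogonal and have squared norm $n$. Let $A=\{a:a_1=1\}$ and $B=\{b\neq 0:b_1=0\}$. For each of the $n/2$ elements $a\in A$, the instance has $n/4$ items of type $\{i:a\cdot i=0\}$. This type has $n/2$ agents, and its indicator vector is $s_a=(\chi_0+\chi_a)/2$.

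Fix an allocation. Let $z_a(i)$ be the number of items of this type that $i$ receives, and let $y_a=z_a-s_a/2$. The matrix of leads is
\[
D=\sum_{a\in A}\bigl(z_as_a^{\top}-s_az_a^{\top}\bigr)=\sum_{a\in A}\bigl(y_as_a^{\top}-s_ay_a^{\top}\bigr).
\]
The vector $y_a$ vanishes outside the type, and its entries on the type lie in $\mathbb{Z}+1/2$. Hence, $\|y_a\|_2^2\geq n/8$. Its entries sum to zero, so $\langle\chi_0,y_a\rangle=0$. As $\chi_a=1$ on the support of $y_a$, we have $\langle\chi_b,y_a\rangle=\langle\chi_{a+b},y_a\rangle$ for all $b$. The map $b\mapsto a+b$ is a bijection from $B\cup\{0\}$ to $A$. By Parseval's identity,
\[
\sum_{b\in B}\langle\chi_b,y_a\rangle^2=\frac n2\,\|y_a\|_2^2\geq\frac{n^2}{16}.
\]
Let $a,a'\in A$ and $b\in B$. Then $\langle\chi_b,s_{a'}\rangle=0$, whilst $\langle s_{a'},\chi_a\rangle$ is $n/2$ if $a'=a$ and $0$ otherwise. Consequently,
\[
\chi_b^{\top}D\chi_a=\frac n2\,\langle\chi_b,y_a\rangle=-\chi_a^{\top}D\chi_b.
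\]
Expanding $D$ in the orthonormal basis $(\chi_a/\sqrt n)_a$, we obtain
\[
\sum_{i,k}D_{ik}^2\ \geq\ \frac{2}{n^2}\sum_{a\in A}\sum_{b\in B}\bigl(\chi_b^{\top}D\chi_a\bigr)^2\ \geq\ \frac 2{n^2}\cdot\frac n2\cdot\frac{n^2}4\cdot\frac{n^2}{16}=\frac{n^3}{64}.
\]
As $D$ is antisymmetric, some lead is at least $\sqrt n/8$.\qed
\end{proof}

For the upper bounds, we round the probabilities of \like. We use two known results about vectors $b_1,b_2,\ldots$ of Euclidean norm at most $1$, in any finite dimension. For a real random variable $Y$, let $\|Y\|_{\psi}=\inf\{t>0:\E\,e^{Y^2/t^2}\leq 2\}$. This is a norm. By Markov's inequality, $\|Y\|_\psi\leq t$ implies $\Pr[|Y|>r]\leq 2e^{-r^2/t^2}$.

\begin{itemize}
\item[(K)] \emph{The Koml\'os bound} (see \cite{kl,hollom} for proofs). There is an absolute constant $K$ such that every finite sequence of such vectors has signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jb_j\|_\infty\leq K$.
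\item[(O)] \emph{Online balancing} \cite[Theorem 1]{krr}. There is a randomized algorithm that chooses $\varepsilon_j$ when $b_j$ arrives, without knowing the length of the sequence, and has the following property. For every sequence fixed in advance, each coordinate $Y$ of each prefix sum $\sum_{j\leq t}\varepsilon_jb_j$ has $\|Y\|_\psi\leq 10$.
\end{itemize}

\begin{lemma}\label{lem:round}
Fix an instance and $\rho>0$. For each item $o_j$, let $(a_{hj})_{h\in S_j}$ be pairwise orthogonal vectors of norm at most $\rho$, all in one Euclidean space. For an allocation, let $X_{hj}$ indicate that $h$ receives $o_j$, and let
\[
Z=\sum_{j=1}^m\sum_{h\in S_j}\Bigl(X_{hj}-\frac1{|S_j|}\Bigr)a_{hj}.
\]
Each of the following can be achieved by a random allocation with $\E X_{hj}=1/|S_j|$ for all $j$ and $h\in S_j$.
\begin{itemize}
\item[(a)] Offline, $\|Z\|_\infty\leq 3(K+1)\rho$ with probability one.
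\item[(b)] Online, when the vectors $a_{hj}$ are revealed with $o_j$, each coordinate of $Z$ has $\psi$-norm at most $30\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
For item $o_j$, we construct probability vectors $p_j^{j},p_j^{j-1},\ldots,p_j^0$ on $S_j$, where the entries of $p_j^\ell$ are multiples of $2^{-\ell}$. The last of them is integral and names the recipient.

To start, write $2^j=q|S_j|+r$ with $0\leq r<|S_j|$. Give probability $(q+1)2^{-j}$ to each member of a uniformly random set of $r$ agents in $S_j$, and $q2^{-j}$ to the others. This defines $p_j^j$. Its mean is the uniform vector, and its squared distance from that vector is $4^{-j}r(1-r/|S_j|)\leq 2^{-j}$. By orthogonality, these first steps contribute to $Z$ a vector $Z_0$ with $\|Z_0\|_2\leq\rho\sum_{j\geq 1}2^{-j/2}<2.5\rho$.

Next, let $1\leq\ell\leq j$. The entries of $2^\ell p_j^\ell$ are non-negative integers with sum $2^\ell$. The number of odd entries is thus even and at most $2^\ell$. Let $g_j^\ell$ be alternately $+1$ and $-1$ on the odd entries, and $0$ elsewhere. For either sign $\varepsilon_j^\ell$,
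\[
p_j^{\ell-1}=p_j^\ell+\varepsilon_j^\ell\,2^{-\ell}g_j^\ell
\]
is a probability vector on $S_j$ whose entries are multiples of $2^{-(\ell-1)}$. By orthogonality, $b_j^\ell=2^{-\ell/2}\rho^{-1}\sum_hg_j^\ell(h)\,a_{hj}$ has norm at most $1$. Moreover,
\begin{equation}\label{eq:levels}
Z=Z_0+\rho\sum_{\ell=1}^m2^{-\ell/2}\sum_{j=\ell}^m\varepsilon_j^\ell b_j^\ell.
\end{equation}

It remains to choose the signs. For (a), we treat the levels in the order $\ell=m,\ldots,1$, and apply (K) to $(b_j^\ell)_{j\geq\ell}$. For (b), each level has its own independent copy of the algorithm in (O), and $o_j$ passes through levels $j,\ldots,1$ on arrival. In both cases, we multiply all the signs produced at level $\ell$ by one independent uniform sign $\xi_\ell$.

Condition on the first steps and on all the randomness of the levels above $\ell$. This fixes $p_j^\ell$ and $b_j^\ell$ for all $j\geq\ell$. Because of $\xi_\ell$, each $\varepsilon_j^\ell$ is still uniform. Hence, $\E p_j^{\ell-1}=\E p_j^\ell$, which gives $\E X_{hj}=1/|S_j|$.

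In case (a), each inner sum in (\ref{eq:levels}) has maximum norm at most $K$, so $\|Z\|_\infty\leq 2.5(K+1)\rho$. In case (b), the input of level $\ell$ is fixed under our conditioning, so (O) applies. Each coordinate of the inner sum has $\psi$-norm at most $10$ conditionally, and therefore also unconditionally. Each coordinate of $Z_0$ has $\psi$-norm at most $2.5\rho/\sqrt{\ln 2}<5\rho$. The triangle inequality gives the bound $5\rho+25\rho$.\qed
\end{proof}

\begin{theorem}\label{thm:offup}
With general additive utilities, there is a non-wasteful offline mechanism that is SEF-$c$ for some $c=O(\sqrt n)$ and is ex ante equivalent to \like. In particular, it is strategy-proof and SEF ex ante.
\end{theorem}

\begin{proof}
We treat the bids as the utilities. Let $\Delta=3(K+1)\sqrt{2n}$, and call $1/|S_j|$ the \emph{mass} of $o_j$. For each ordered pair $i\neq k$, list the items of $L_i\cap L_k$ by non-increasing utility to $i$. The \emph{head} $H_{ik}$ is the shortest initial segment of mass at least $3\Delta$, or the whole list if there is none. Its mass is at most $3\Delta+1$. The \emph{tail} $T_{ik}$ is the rest of the list. If the tail is non-empty, let $\tau_{ik}>0$ be the utility of $i$ for the last item of the head.

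We introduce coordinates $(i,k,h,\mathrm{head})$ and $(i,k,h,\mathrm{tail})$ for all $i\neq k$ and $h\in\{i,k\}$. The vector $a_{hj}$ has entry $1$ at $(i,k,h,\mathrm{head})$ if $o_j\in H_{ik}$, and entry $u_{ij}/\tau_{ik}\leq 1$ at $(i,k,h,\mathrm{tail})$ if $o_j\in T_{ik}$. Its other entries are $0$. Each agent belongs to $2(n-1)$ ordered pairs, so $\|a_{hj}\|_2\leq\sqrt{2n}$. The vectors of different agents have disjoint supports. We draw an allocation by Lemma~\ref{lem:round}(a). It has the probabilities of \like, and always satisfies $\|Z\|_\infty\leq\Delta$.

Fix $i\neq k$ and let $R=\pi_k\cap H_{ik}$. The coordinate $(i,k,k,\mathrm{head})$ gives $|R|\leq 4\Delta+1$. If the tail is empty, then $u_i(\pi_k\setminus R)=0$ and we are done. Otherwise, the head has mass at least $3\Delta$. The coordinate $(i,k,i,\mathrm{head})$ then shows that $i$ receives at least $2\Delta$ items of the head, so $u_i(\pi_i\cap H_{ik})\geq 2\Delta\tau_{ik}$. The two tail coordinates show that $u_i(\pi_i\cap T_{ik})$ and $u_i(\pi_k\cap T_{ik})$ are both within $\Delta\tau_{ik}$ of $\sum_{o_j\in T_{ik}}u_{ij}/|S_j|$. Therefore,
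\[
u_i(\pi_k\setminus R)=u_i(\pi_k\cap T_{ik})\leq u_i(\pi_i\cap T_{ik})+2\Delta\tau_{ik}\leq u_i(\pi_i\cap L_k).
\]
The allocation is thus SEF-$c$ for $c=\lfloor 4\Delta+1\rfloor$.\qed
\end{proof}

By Theorems~\ref{thm:offlow} and~\ref{thm:offup}, the optimal offline bound is $\Theta(\sqrt n)$ in each of our three domains, whether or not we require strategy-proofness.

\section{Online Guarantees with High Probability}

Lastly, we return to the online setting and allow a small probability of failure. The instance is now fixed in advance, but is unknown to the mechanism.

\begin{theorem}\label{thm:whp}
With utilities in $[0,1]$, there is a non-wasteful online mechanism that is ex ante equivalent to \like\ and has the following property. For each instance and each $\delta\in(0,1)$, with probability at least $1-\delta$, every shared envy in the final allocation is at most $85\sqrt{n\ln(2n^2/\delta)}$.
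\end{theorem}

\begin{proof}
We treat the bids, capped at $1$, as the utilities. We introduce coordinates $(i,k,h)$ for all $i\neq k$ and $h\in\{i,k\}$. The vector $a_{hj}$ has entry $u_{ij}$ at $(i,k,h)$ if $i,k\in S_j$, and its other entries are $0$. These vectors are known when $o_j$ arrives. They have norm at most $\sqrt{2n}$, and those of different agents have disjoint supports. We allocate by Lemma~\ref{lem:round}(b). The shared envy of $i$ for $k$ equals
\[
\sum_{j:\ i,k\in S_j}u_{ij}(X_{kj}-X_{ij})=Z_{(i,k,k)}-Z_{(i,k,i)}.
\]
Its $\psi$-norm is at most $60\sqrt{2n}<85\sqrt n$. It thus exceeds the stated bound with probability at most $\delta/n^2$. A union bound over the pairs completes the proof.\qed
\end{proof}

For constant $\delta$, Theorem~\ref{thm:offlow} shows that this is optimal up to a factor of $O(\sqrt{\log n})$. There is no conflict with Corollary~\ref{cor:iid}. Exponential shared envy can be made unlikely in each given round, but cannot be avoided forever.

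\section{Conclusions}

Table~\ref{tab:results} collects our bounds. With 0/1 utilities, ordinary envy can be held to one item online as well as offline. Shared envy separates the two settings exponentially. Every upper bound in the table is attained by a mechanism that is also strategy-proof and SEF ex ante.

\begin{table}[h]
\centering
\caption{The least $c$ for which a non-wasteful SEF-$c$ mechanism exists, for $n\geq 3$. The entry marked $\star$ is a consequence of \cite{benade}.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{|l|c|c|}
\hline
utilities & online & offline\\ \hline
0/1 & $2^{n-3}$ & $\Theta(\sqrt n)$\\
common values & $2^{n-2}$ & $\Theta(\sqrt n)$\\
general additive & no finite $c$ ($\star$) & $\Theta(\sqrt n)$\\ \hline
\end{tabular}
\end{table}

Three questions remain. With 0/1 utilities and a restricted family $\F$, our results place the optimal online bound between $\frac12\max_{i\neq k}d_\F(i,k)$ and $\max_{i\neq k}d_\F(i,k)$, but do not determine it. We also do not know whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:whp} is needed. Finally, \slike\ runs in polynomial time, but we make no such claim for the mechanisms in Theorems~\ref{thm:offup} and~\ref{thm:whp}.

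\end{document}
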